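\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathcal{R}}
\def\X{\mathcal{X}}
\def\D{\mathcal{D}}
\def\M{\mathfrak{M}}
\def\z{\mathbf{z}}
\def\aalpha{\bm{\alpha}}
\newcommand*\dif{\mathop{}\!\mathrm{d}}

\title{Modal Regression without a Spectral Gap:\\ The Mass a Markov Chain Can Miss Sets the Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gong et al.\ (2022) gave the learning rate $m^{-1/5+o(1)}$ for regularized modal regression (RMR) on $m$ observations of a Markov chain with a spectral gap. We determine how far the assumption on the chain can be weakened. Let $u(m)$ be the largest stationary mass of a set that the chain avoids for $m$ steps with probability at least $1/3$. For every stationary chain on a nonatomic space, no estimator has worst-case excess modal risk below a constant times $u(m)^{2/3}$. Conversely, RMR with a smooth kernel attains the exponent of this bound whenever $u$ decays with exponent at most $1/2$. Neither reversibility nor mixing is required. In particular, the rate $m^{-1/5+o(1)}$ can be guaranteed if and only if $u(m)\le m^{-3/10+o(1)}$, whereas a spectral gap forces $u(m)=O(1/m)$. When $u$ decays with exponent $b>1/2$, the optimal worst-case learning exponent changes to $2b/(4b+1)$, and RMR attains it too. The main tool is a maximal inequality for arbitrary stationary Markov chains that involves only hitting probabilities.
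\end{abstract}

\section{Introduction}

We study the regression model
\[
Y=f^*(X)+\epsilon ,
\]
in which $X$ lies in a compact set $\X\subset\mathbb R^d$ and the conditional density of $\epsilon$ peaks at zero. The target $f^*$ is then the conditional mode. It remains meaningful under skewed or heavy-tailed noise. Unlike a mean or a quantile, however, it can be moved a long way by a very small amount of probability.

For independent samples, \citet{feng} introduced the modal risk and analyzed the maximizer of its kernel estimate, and \citet{wang} treated a regularized version. Lower bounds for the mode of a single density are classical; see \citet{donoho} and \citet{arias}. \citet{gong} extended the analysis of regularized modal regression (RMR) to Markov chains with an absolute spectral gap $\gamma_a>0$. In their most favorable case, that of a smooth kernel and a smooth target, the rate approaches $((2\gamma_a-\gamma_a^2)m)^{-1/5}$.

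Spectral assumptions remain standard in learning from Markov data \citep{alquier,kachaiev}. Lower bounds are usually proved by exhibiting one bad chain in a given class, as \citet{bresler} do for least squares. Without a gap, \citet{deb} bound empirical processes under polynomial $\beta$-mixing, while \citet{adams} show that ergodicity alone does not permit density estimation. These results leave open which individual chains allow modal regression at a given rate. There are characterizations that hold chain by chain for mixing times \citep{oliveira,peres} and relaxation times \citep{hermon,chatterjee} on finite spaces, and the first three of these works use hitting times of large sets. They concern a single time scale, which is typically infinite for the slow chains considered here.

This paper gives such a characterization for modal regression. The relevant quantity is the \emph{missable mass} $u(m)$, the largest stationary mass of a set that $m$ consecutive states avoid with probability at least $1/3$. Suppose that $u(m)=m^{-b+o(1)}$ and that the kernel is smooth. We prove that RMR has excess risk at most $m^{-\theta_*(b)+o(1)}$, where
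\begin{equation}\label{eq:theta}
\theta_*(b)=\begin{cases}2b/3, & 0\le b\le 1/2,\\ 2b/(4b+1), & 1/2\le b\le 1.\end{cases}
\end{equation}
In the first range, no estimator improves this exponent for \emph{any} such chain. In the second range, no estimator improves it for an explicit reversible chain. Thus the exponent $1/5$ of \citet{gong} is attainable exactly when $b\ge3/10$, while all the chains that they consider have $b=1$.

Section 2 sets up the problem. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

\section{Model and Methodology}

\subsection{Model Setup}

Let $\rho$ be a law on $\X\times\mathbb R$ with marginal $\rho_\X$ and conditional density $p(y|x)$. Following \citet{feng}, the modal risk and the excess risk of a function $f$ are
\[
\R(f)=\int_\X p(f(x)|x)\dif\rho_\X(x),\qquad \mathcal E_\rho(f)=\R(f^*)-\R(f)\ge0 .
\]
For a sample $\z=\{(X_i,Y_i)\}_{i=1}^m$, a representing function $\phi$ and a bandwidth $\sigma>0$, put
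\[
\R^\sigma_\z(f)=\frac1{m\sigma}\sum_{i=1}^m\phi\Big(\frac{Y_i-f(X_i)}\sigma\Big),\qquad
\R^\sigma(f)=\frac1\sigma\int\phi\Big(\frac{y-f(x)}\sigma\Big)\dif\rho(x,y).
\]

\subsection{Markovian Process}

Let $P$ be a Markov kernel on a standard Borel space $\Omega$, with a nonatomic invariant probability measure $\pi$. Let $(Z_i)_{i\ge0}$ be the stationary chain, and write $\pi(h)=\int h\dif\pi$. Nothing else is assumed about $P$. The absence of atoms is automatic if the state is a pair $(X,Y)$ with a conditional density.

\begin{definition}
The missable mass of the chain at time $k\ge1$ is
\[
u(k)=\sup\big\{\pi(A):\ \PP(Z_1\notin A,\dots,Z_k\notin A)\ge1/3\big\}.
\]
Set $u(0)=1$, and $u(t)=u(\lfloor t\rfloor)$ for real $t\ge0$. The exponent of the chain is
\[
b(P)=\liminf_{m\to\infty}\frac{\log(1/u(m))}{\log m}.
\]
\end{definition}

The function $u$ is nonincreasing. A union bound gives $u(k)\ge2/(3k)$, so $0\le b(P)\le1$.

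\begin{remark}\label{rem:gap}
With a positive absolute or pseudo spectral gap, the norm of $P^k$ on mean-zero functions in $\mathcal L_2(\pi)$ decays geometrically. The number of visits to $A$ in $m$ steps then has variance $O(m\pi(A))$, and Chebyshev's inequality gives $u(m)=O(1/m)$. At the other extreme is the ergodic reversible walk on $\mathbb R/\mathbb Z$ with steps $\pm\tau$, where $\tau$ is irrational. If $n\ge1$ is such that $n\tau$ is within $1/(20m)$ of an integer, the set $\{z:nz\bmod1<1/2\}$ is missed with probability at least $2/5$. Hence $u(m)\ge1/2$ for all $m$.
\end{remark}

As in the proofs of \citet{gong}, the pairs $(X_i,Y_i)$ form the Markov chain. The next definition separates their dependence structure from their stationary law.

\begin{definition}
A realization of $P$ with law $\rho$ is a Borel map $G:\Omega\to\X\times\mathbb R$ that is one-to-one on a set of full $\pi$-measure and sends $\pi$ to $\rho$. Its sample is $(X_i,Y_i)=G(Z_i)$, $1\le i\le m$.
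\end{definition}

A realization only renames the states. The observations form a stationary Markov chain with the same spectrum, spectral gaps, mixing coefficients and missable mass as $P$. A theorem whose dependence assumption is stated in such terms therefore applies to all realizations of $P$ at once.

\subsection{Regularized Modal Regression with Markov-Dependent Observations}

Fix a continuous kernel $K:\X\times\X\to\mathbb R$, not necessarily symmetric, and let $\kappa=\|K\|_\infty$. For $\aalpha\in\mathbb R^m$ write $f_{\aalpha}=\sum_i\alpha_iK(X_i,\cdot)$. Given $q\in\{1,2\}$ and $\lambda>0$, the RMR estimator of \citet{gong} is $f_\z=f_{\aalpha^\z}$, where $\aalpha^\z$ is any measurable choice of
\begin{equation}\label{eq:rmr}
\aalpha^\z\in\arg\max_{\aalpha\in\mathbb R^m}\big\{\R^\sigma_\z(f_{\aalpha})-\lambda\|\aalpha\|_q^q\big\}.
\end{equation}
Let $\mathcal B$ be the set of finite sums $\sum_j\alpha_jK(x_j,\cdot)$ with $x_j\in\X$ and $\sum_j|\alpha_j|\le1$. Let $H(\eta)$ be the logarithm of its $\eta$-covering number in the uniform norm. This is finite by the Arzel\`a--Ascoli theorem.

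\section{Theoretical Assessments}

We fix $K$, $\rho_\X$, $\phi$ and a number $\Lambda>0$. Assumptions \ref{as:density}--\ref{as:phi} are in force throughout. Assumption \ref{as:cap} is used only where it is named.

\begin{assumption}[Density]\label{as:density}
For each $x$, the density $p(\cdot|x)$ is twice continuously differentiable, satisfies $|p''(\cdot|x)|\le\Lambda$, and has a unique maximizer $f^*(x)$.
\end{assumption}

\begin{assumption}[Target]\label{as:target}
We have $f^*=\int K(x',\cdot)\,\omega(x')\dif\rho_\X(x')$ for some $\omega$ with $\|\omega\|_\infty\le1$. To exclude a trivial problem, at least one function of this form is not $\rho_\X$-almost everywhere zero.
\end{assumption}

\begin{assumption}[Representing function]\label{as:phi}
The function $\phi$ is an even, Lipschitz probability density with a finite second moment, and $\phi\le\phi(0)$.
\end{assumption}

\begin{assumption}[Complexity]\label{as:cap}
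For every $s>0$, $H(\eta)=O(\eta^{-s})$ as $\eta\to0$.
\end{assumption}

Assumptions \ref{as:density} and \ref{as:phi} are those of \citet{gong}. Their exponent $1/5$ corresponds to source exponent $2$ and capacity exponent $s\to0$. For symmetric $K$, Assumption \ref{as:target} covers that source condition up to scaling. Assumption \ref{as:cap} is the uniform-norm version of that capacity condition. It holds for every $K$ that extends to a $C^\infty$ function on $\mathbb R^{2d}$, because a ball of $C^r$ on a cube has entropy $O(\eta^{-d/r})$ \citep{kolmogorov}.

Call a realization \emph{admissible} if its law has marginal $\rho_\X$ and satisfies Assumptions \ref{as:density} and \ref{as:target}. The minimax risk and the learning exponent of the chain are
\[
\M_m(P)=\inf_{\hat f}\ \sup_{G\text{ admissible}}\E\,\mathcal E_\rho(\hat f),\qquad
\theta(P)=\liminf_{m\to\infty}\frac{\log(1/\M_m(P))}{\log m}.
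\]
The infimum runs over all estimators, which may use full knowledge of $P$, $K$, $\rho_\X$ and $\Lambda$. The letters $c$ and $C$ denote positive constants that depend only on $K,\rho_\X,\phi,\Lambda$. Constants in $O(\cdot)$ and $\asymp$ may also depend on the chain.

We use the following comparison from \citet{feng}. It follows from a second-order Taylor expansion of $p(\cdot|x)$ and the symmetry of $\phi$.

\begin{lemma}\label{lem:bias}
For every measurable $f$, $|\R^\sigma(f)-\R(f)|\le\frac12\Lambda\sigma^2\int y^2\phi(y)\dif y$.
\end{lemma}

Bernstein's inequality is not available without a gap. Its replacement is stated in terms of
\[
U(t,v)=\int_0^1\min\{v,u(tr^2)\}\dif r+\int_0^1r\,u(tr^2)\dif r .
\]
This function is nonincreasing in $t$ and nondecreasing in $v$. For $M\ge1$, rescaling $r$ and $v$ gives
\begin{equation}\label{eq:scale}
U(t/M,v)\le M\,U(t,v),\qquad U(t,Mv)\le M\,U(t,v).
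\end{equation}

\begin{proposition}\label{prop:max}
There is an absolute constant $C_0$ such that, for every stationary Markov chain and all measurable $h_1,\dots,h_N:\Omega\to[0,1]$ with $\pi(h_l)\le v$,
\[
\E\max_{l\le N}\Big|\frac1m\sum_{i=1}^mh_l(Z_i)-\pi(h_l)\Big|\le C_0\,U\Big(\frac m{\log(2N)\log^2(2m)},\,v\Big).
\]
\end{proposition}

\begin{remark}
Indicators of single sets already make the left side as large as $u(m)/3$ in the supremum. If $u(m)\asymp m^{-b}$ with $b<1/2$, the right side is $u(m)$ times logarithmic factors. For $v=1$ the inequality is thus sharp, up to these factors, for each such chain. The Markov property is essential. A mixture of two different i.i.d.\ sequences with comparable densities has $u(m)=O(1/m)$, yet its averages need not converge to their expectations.
\end{remark}

The first theorem is a lower bound that holds for every chain.

\begin{theorem}\label{th:lower}
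For every $P$, every $m\ge1$ and every estimator $\hat f$, there is an admissible realization of $P$ under which
\[
\mathcal E_\rho(\hat f)\ge c\max\{u(m)^{2/3},\,m^{-2/5}\}
\]
with probability at least $1/24$. In particular, $\M_m(P)\ge(c/24)\max\{u(m)^{2/3},m^{-2/5}\}$.
\end{theorem}

\begin{remark}
Under Assumption \ref{as:density}, a mass $u$ can form a bump of width $u^{1/3}$ and height $u^{2/3}$. The proof assigns that bump to a set which the chain may miss. The same exponent governs pointwise density estimation when a fraction $u$ of the data is arbitrarily contaminated \citep{liu}. Only two targets $\pm f_1$ are used. For symmetric $K$ they can be eigenfunctions of the integral operator, so a stronger source condition would not help.
\end{remark}

\begin{theorem}\label{th:upper}
Let $0<\sigma\le1$ and $\lambda=m^{q-1}\sigma^2$. For every $P$ and every admissible realization,
\[
\E\,\mathcal E_\rho(f_\z)\le C\Big(\sigma^2+\frac{U(t,\sigma)}\sigma\Big),\qquad\text{where}\quad t=\frac m{(1+H(\sigma^7))\log^2(2m)} .
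\]
\end{theorem}

Together, the two bounds give the main result. Recall $\theta_*$ from \eqref{eq:theta}.

\begin{theorem}\label{th:main}
For every $P$, we have $\M_m(P)\to0$ if and only if $u(m)\to0$. If Assumption \ref{as:cap} holds and $b=b(P)$, then the following also hold.
\begin{enumerate}
\item[(i)] RMR with $\sigma=m^{-\theta_*(b)/2}$ and $\lambda=m^{q-1}\sigma^2$ has expected excess risk at most $m^{-\theta_*(b)+o(1)}$, uniformly over admissible realizations.
\item[(ii)] We have $\theta_*(b)\le\theta(P)\le\min\{2b/3,2/5\}$. In particular, $\theta(P)=2b/3$ whenever $b\le1/2$.
\item[(iii)] For each $0<\vartheta\le1/3$,
\[
\M_m(P)\le m^{-\vartheta+o(1)}\quad\Longleftrightarrow\quad u(m)\le m^{-3\vartheta/2+o(1)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\vartheta=1/5$ in (iii). Among all conditions on a chain that are unchanged by renaming its states, $u(m)\le m^{-3/10+o(1)}$ is the weakest under which some estimator attains the exponent of \citet{gong}, and RMR is such an estimator. Our upper bounds are in expectation. We do not claim their logarithmic dependence on the confidence level.
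\end{remark}

The last theorem shows that the formula $\theta(P)=2b/3$ stops exactly at $b=1/2$. For $0<b\le1$, let $P_b$ be the following chain on $(0,1)$. From $z$, with probability $z^{1/b-1}$ it jumps to a fresh point drawn from the density $z'\mapsto b^{-1}(z')^{1/b-1}$, and otherwise it stays at $z$. It is reversible with respect to Lebesgue measure. For $b<1$ this is, after a change of variable, the chain of \citet{dmr}. They show that its $\beta$-mixing coefficients, and hence its strong mixing coefficients $\alpha_{\rm mix}(k)$, are $O(k^{-a})$ with $a=b/(1-b)$.

\begin{theorem}\label{th:example}
Suppose that Assumption \ref{as:cap} holds.
\begin{enumerate}
\item[(i)] For each $0<b\le1$, the chain $P_b$ has $u(m)\asymp m^{-b}$ and $\theta(P_b)=\theta_*(b)$.
\item[(ii)] For each $a>0$, the smallest value of $\theta(P)$ among chains with $\alpha_{\rm mix}(k)=O(k^{-a})$ is
\[
\min\Big\{\frac{2a}{3a+3},\ \frac{2a}{5a+1}\Big\}.
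\]
\end{enumerate}
\end{theorem}

\begin{remark}
By Remark \ref{rem:gap}, $P_b$ has no spectral gap when $b<1$. Part (ii) shows that the exponent $1/5$ survives strong mixing as slow as $k^{-3/7}$, and in general no slower power. It also shows that no polynomial mixing rate guarantees the exponent $2/5$ of independent samples.
\end{remark}

\section{Proofs}

We begin with three lemmas. The first turns hitting probabilities into a tail bound, in the spirit of measure--capacity inequalities \citep{barthe}. The other two are used for the lower bounds.

Fix $m$ and let $J=\lfloor\log_2m\rfloor+1$. For a bounded measurable function $f$ on $\Omega$, real or vector valued, define
\[
\D(f)=J\sum_{n\in\{1,2,4,\dots,2^{J-1}\}}\frac1n\,\E|f(Z_n)-f(Z_0)|^2 ,
\]
where $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:tail}
Let $f$ be real valued with $\pi$-median $\bar f$. Let $0<t\le m$, and let $B>0$ satisfy $B^2\ge6t\D(f)$. Then
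\[
\pi(|f-\bar f|>Br)\le2u(tr^2)\qquad\text{for }0<r\le1 .
\]
\end{lemma}

\begin{proof}
Put $k=\lfloor tr^2\rfloor\le m$. We may assume $k\ge1$. We use the dyadic argument of Rademacher and Menshov. For $j\le k$, the interval $(0,j]$ is a disjoint union of dyadic intervals, with at most one of each of the $J$ lengths. There are at most $k/n$ dyadic intervals of length $n$ in $(0,k]$. By the Cauchy--Schwarz inequality and stationarity,
\[
\E\max_{j\le k}|f(Z_j)-f(Z_0)|^2\le k\D(f)\le B^2r^2/6 .
\]
So with probability at least $1/2-1/6=1/3$, both $f(Z_0)\le\bar f$ and $\max_{j\le k}|f(Z_j)-f(Z_0)|\le Br$. On this event, $Z_1,\dots,Z_k$ avoid $\{f>\bar f+Br\}$. That set therefore has mass at most $u(k)$. Apply the same argument to $-f$.
\end{proof}

We will use the isomorphism theorem: between any two standard Borel spaces with nonatomic probability measures there is a measure-preserving Borel bijection \citep[Theorem 17.41]{kechris}. Null sets are discarded without comment. Total variation is normalized to lie in $[0,1]$.

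\begin{lemma}\label{lem:label}
Let $0<\pi(A)<1$, and let $\mu_0,\mu_1$ be nonatomic laws on $\X\times\mathbb R$. Run the chain, and give each distinct visited state an independent label, drawn from $\mu_1$ if the state is in $A$ and from $\mu_0$ otherwise. Let $Q$ be the law of the labels of $Z_1,\dots,Z_m$. For every $\eta>0$ there is a random map $G$, independent of the chain, such that
\begin{enumerate}
\item[(a)] every value of $G$ is a realization with law $\rho=\pi(A)\mu_1+(1-\pi(A))\mu_0$;
\item[(b)] the law of $(G(Z_1),\dots,G(Z_m))$ is within $\eta$ of $Q$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\delta>0$. For $e=0,1$ the density $\dif\mu_e/\dif\rho$ is bounded, and $\rho$ is nonatomic. So there is a finite partition $\{D_j\}$ of $\X\times\mathbb R$ such that both densities vary by at most $\delta$ on each cell, and $\mu_e(D_j)\le\delta$ for all $e,j$. Then $\tilde\mu_e=\sum_j\mu_e(D_j)\rho(\cdot|D_j)$ is within $\delta$ of $\mu_e$.

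Next choose a finite partition $\{C_i\}$ of $\Omega$, refining $\{A,A^c\}$, such that with probability at least $1-\delta$ the distinct states among $Z_1,\dots,Z_m$ lie in distinct cells. This is possible because $\Omega$ has a refining sequence of finite partitions that separates points. Put $e(i)=1$ if $C_i\subset A$ and $e(i)=0$ otherwise.

The numbers $w_{ij}=\pi(C_i)\mu_{e(i)}(D_j)$ have row sums $\pi(C_i)$ and column sums $\rho(D_j)$. Cut each $C_i$ and each $D_j$ into pieces of masses $w_{ij}$, and match corresponding pieces by isomorphisms. This gives a realization $G_0$ with law $\rho$ and $\pi(C_i\cap G_0^{-1}D_j)=w_{ij}$. Now identify each $C_i$ and each $D_j$, under its normalized measure, with a circle. Let $S$ rotate each $C_i$ and let $T$ rotate each $D_j$, all by independent uniform angles. Then $G=T\circ G_0\circ S$ satisfies (a).

Condition on a path whose distinct states lie in distinct cells. Their images under $S$ are independent, with laws $\pi(\cdot|C_i)$. The cells $D_j$ that they enter under $G_0\circ S$ are therefore independent, with probabilities $\mu_{e(i)}(D_j)$, exactly as for independent labels drawn from $\tilde\mu_{e(i)}$. These cells are all different except with probability at most $m^2\delta$. Given that they are different, in both experiments the labels are independent with laws $\rho(\cdot|D_j)$; for $G$ this is the effect of $T$. Replacing $\tilde\mu_e$ by $\mu_e$ costs at most $m\delta$. The distance in (b) is thus at most $(1+m^2+m)\delta$, and $\delta$ is arbitrary.
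\end{proof}

For the next lemma, fix the following objects:
\begin{itemize}
\item a function $f_1$ of the form in Assumption \ref{as:target}, and $w_0\in(0,1]$ with $c_0:=\rho_\X(|f_1|\ge w_0)>0$;
\item a $C^2$ density $p_0$ with $|p_0''|\le\Lambda/2$ that equals its maximum on all of $[-\kappa-1,\kappa+1]$, obtained by dilating a smooth flat-topped density;
\item a $C^2$ density $\psi$, supported in $[-1,1]$, whose unique maximizer is $0$.
\end{itemize}
Put
\[
c_1=\min\Big\{\frac12,\ \frac\Lambda{2\|\psi''\|_\infty},\ \frac{p_0(0)}{2\psi(0)}\Big\}.
\]
Let $V_m(A)$ be the number of distinct states of $A$ among $Z_1,\dots,Z_m$.

\begin{lemma}\label{lem:two}
Let $0<w\le w_0$ and $\varepsilon=c_1w^3$. Suppose that a set $A$ has mass $v\in[c_1w^3,c_1w]$ and
\begin{equation}\label{eq:few}
\PP\Big(V_m(A)\le\frac{v^2}{5\varepsilon^2}\Big)\ge\frac13 .
\end{equation}
Then for every estimator $\hat f$ there is an admissible realization under which $\mathcal E_\rho(\hat f)\ge\frac12c_0c_1\psi(0)w^2$ with probability at least $1/24$.
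\end{lemma}

\begin{proof}
Let $\rho_0$ and $\nu_\pm$ have marginal $\rho_\X$ and conditional densities $p_0(y)$ and $w^{-1}\psi((y\mp f_1(x))/w)$, respectively. Define
\[
\rho_\pm=(1-\varepsilon)\rho_0+\varepsilon\nu_\pm .
\]
Since $|f_1|\le\kappa$, both bumps lie on the flat top of $p_0$. The conditional densities of $\rho_\pm$ thus have the unique modes $\pm f_1(x)$. Their second derivatives are bounded by $\Lambda/2+c_1\|\psi''\|_\infty\le\Lambda$. So $\rho_\pm$ satisfy Assumptions \ref{as:density} and \ref{as:target}.

Under $\rho_\pm$, predicting $y$ at $x$ loses at least $c_1w^2[\psi(0)-\psi((y\mp f_1(x))/w)]$. Where $|f_1(x)|\ge w$, at least one of the two bumps vanishes at $y$. Hence, for every $f$,
\begin{equation}\label{eq:sep}
\mathcal E_{\rho_+}(f)+\mathcal E_{\rho_-}(f)\ge\Delta:=c_0c_1\psi(0)w^2 .
\end{equation}

We now place the whole difference between $\rho_+$ and $\rho_-$ on $A$. Let $\nu=(\nu_++\nu_-)/2$ and
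\[
\mu_\pm=\frac{(v-\varepsilon)\nu+\varepsilon\nu_\pm}v,\qquad
\mu_0=\frac{(1-\varepsilon)\rho_0-(v-\varepsilon)\nu}{1-v}.
\]
The measure $\mu_0$ is nonnegative, because the conditional density of $(v-\varepsilon)\nu$ is supported on the flat top and is at most $c_1\psi(0)\le(1-\varepsilon)p_0(0)$. All three measures have total mass one, and $\rho_\pm=v\mu_\pm+(1-v)\mu_0$.

Let $Q_\pm$ be the law in Lemma \ref{lem:label} with $\mu_1=\mu_\pm$. We have $|\dif\mu_\pm/\dif\nu-1|\le\varepsilon/v$. The bound $\|\cdot\|_{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality through $\nu^{\otimes n}$ give, for $n\le v^2/(5\varepsilon^2)$,
\[
\|\mu_+^{\otimes n}-\mu_-^{\otimes n}\|_{TV}\le\sqrt{(1+\varepsilon^2/v^2)^n-1}\le\sqrt{e^{1/5}-1}<\tfrac12 .
\]
Given the path of the chain, $Q_+$ and $Q_-$ differ only in the laws of $V_m(A)$ independent labels. By \eqref{eq:few}, $\|Q_+-Q_-\|_{TV}\le5/6$.

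Lemma \ref{lem:label} with $\eta=1/24$ now yields random admissible realizations with laws $\rho_\pm$ whose sample distributions $\PP_\pm$ are within $11/12$ of each other. By \eqref{eq:sep},
\[
\PP_+\big(\mathcal E_{\rho_+}(\hat f)\ge\Delta/2\big)+\PP_-\big(\mathcal E_{\rho_-}(\hat f)\ge\Delta/2\big)\ge\tfrac1{12}.
\]
One of these probabilities is at least $1/24$. It is an average over realizations, so some fixed realization has probability at least $1/24$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:max}}

\begin{proof}
As in \citet{russo}, we treat the maximizing index as a random variable of small entropy. The passage to square roots of densities is modeled on transportation--information inequalities \citep{guillin}.

Let $\tilde h_1,\dots,\tilde h_{2N}$ be the functions $\pm(h_l-\pi(h_l))$. They satisfy $\pi(\tilde h_l)=0$, $|\tilde h_l|\le1$ and $\pi(|\tilde h_l|)\le2v$. Let $L$ be the first index that maximizes $\sum_{i=1}^m\tilde h_l(Z_i)$. Define
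\[
\xi_{i,l}(z)=\sqrt{\PP(L=l\mid Z_i=z)},\qquad g_l(z)=\Big(\frac1m\sum_{i=1}^m\xi_{i,l}(z)^2\Big)^{1/2}.
\]
Both $\xi_i(z)=(\xi_{i,l}(z))_l$ and $g(z)=(g_l(z))_l$ are unit vectors with nonnegative entries. The expectation to be bounded equals
\begin{equation}\label{eq:W}
W:=\E\,\frac1m\sum_{i=1}^m\tilde h_L(Z_i)=\sum_l\pi(\tilde h_lg_l^2).
\end{equation}

\textbf{Step I:} The vector $g$ moves slowly along the chain. Write $Z_i^j=(Z_i,\dots,Z_j)$. Let $I$ denote mutual information and $\mathrm{Ent}$ Shannon entropy. Fix $1\le n\le m$. For $1\le i\le m-n$, let $\Xi_i$ be the vector with entries $\sqrt{\PP(L=l\mid Z_i^{i+n})}$. The squared Hellinger distance is at most the Kullback--Leibler divergence, so
\begin{align*}
\E|\Xi_i-\xi_i(Z_i)|^2&\le I(L;Z_{i+1}^{i+n}\mid Z_i)\le I(L,Z_1^{i-1};Z_{i+1}^{i+n}\mid Z_i)\\
&=I(L;Z_{i+1}^{i+n}\mid Z_1^i)=\mathrm{Ent}(L\mid Z_1^i)-\mathrm{Ent}(L\mid Z_1^{i+n}).
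\end{align*}
The first equality uses the chain rule and the Markov property $I(Z_1^{i-1};Z_{i+1}^{i+n}\mid Z_i)=0$. The entropies $\mathrm{Ent}(L\mid Z_1^i)$ are nonincreasing in $i$ and lie in $[0,\log(2N)]$. When we sum over $i$, each one-step decrement is counted at most $n$ times, so the sum is at most $n\log(2N)$.

The reversed sequence is also Markov, so the same bound holds for $\sum_i\E|\Xi_i-\xi_{i+n}(Z_{i+n})|^2$. Therefore
\[
\sum_{i=1}^{m-n}\E|\xi_i(Z_i)-\xi_{i+n}(Z_{i+n})|^2\le4n\log(2N).
\]
The reverse triangle inequality in $\mathbb R^m$, applied for each $l$, gives
\[
|g(z)-g(z')|^2\le\frac1m\sum_{i=1}^m|\xi_i(z)-\xi_{i+n}(z')|^2 ,
\]
where $i+n$ is read modulo $m$. Each of the $n$ terms that wrap around is at most $2$. Take $(z,z')=(Z_0,Z_n)$ and use stationarity to obtain
\[
\E|g(Z_0)-g(Z_n)|^2\le\frac{4n\log(2N)+2n}m\le\frac{7n\log(2N)}m .
\]
Consequently
\begin{equation}\label{eq:energy}
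\sum_l\D(g_l)=\D(g)\le\frac1t,\qquad\text{where}\quad t:=\frac m{7J^2\log(2N)}\le m .
\end{equation}
Write $U_1$ and $U_2$ for the first and second integrals in $U(t,v)$.

\textbf{Step II:} The vector $g$ is nearly constant. Let $\bar g_l$ be a median of $g_l$. We claim that
\begin{equation}\label{eq:var}
\sum_l\pi\big((g_l-\bar g_l)^2\big)\le224\,U_2 .
\end{equation}
Let $Z,Z'$ be independent with law $\pi$. For a real function $f$ with $|f|\le1$, apply Lemma \ref{lem:tail} with $B^2=6t\D(f)+4$. Since $|f-\bar f|\le B$,
\begin{equation}\label{eq:scalar}
\E|f(Z)-f(Z')|^2\le2\pi\big((f-\bar f)^2\big)=4B^2\int_0^1r\,\pi(|f-\bar f|>Br)\dif r\le8\big(6t\D(f)+4\big)U_2 .
\end{equation}
We apply this to the random Fourier feature $f=\cos(\langle\zeta,g\rangle+\varphi)$ \citep{rahimi}, where $\zeta$ is standard Gaussian and $\varphi$ is an independent uniform angle. With $\ell=|g(z)-g(z')|^2\le2$,
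\[
\E_{\zeta,\varphi}|f(z)-f(z')|^2=1-e^{-\ell/2}\in[\ell/4,\ \ell/2].
\]
In particular $\E_{\zeta,\varphi}\D(f)\le1/(2t)$ by \eqref{eq:energy}. Averaging \eqref{eq:scalar} gives $\E|g(Z)-g(Z')|^2\le4\cdot8\cdot7\,U_2$. A median lies within one standard deviation of the mean, so
\[
\pi\big((g_l-\bar g_l)^2\big)\le2\,\mathrm{Var}_\pi(g_l)=\E|g_l(Z)-g_l(Z')|^2 .
\]
Summing over $l$ proves \eqref{eq:var}.

\textbf{Step III:} Bounding $W$. Since $g_l\ge0$, we have $\bar g_l^2\le2\pi(g_l^2)$, so $\sum_l\bar g_l^2\le2$. Put $B_l=(6t\D(g_l)+\bar g_l^2)^{1/2}$. Then $\sum_lB_l^2\le8$, and hence $\sum_l\bar g_lB_l\le4$. Because $B_l\ge\bar g_l$,
\[
|g_l^2-\bar g_l^2|\le2\bar g_l|g_l-\bar g_l|+(g_l-\bar g_l)^2\le2\bar g_l\min\{|g_l-\bar g_l|,B_l\}+3(g_l-\bar g_l)^2 .
\]
Lemma \ref{lem:tail} and the bounds on $\tilde h_l$ give
\[
\pi\big(|\tilde h_l|\min\{|g_l-\bar g_l|,B_l\}\big)=B_l\int_0^1\pi\big(|\tilde h_l|\,\mathbf 1\{|g_l-\bar g_l|>B_lr\}\big)\dif r\le2B_lU_1 ,
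\]
which is also true when $B_l=0$. As $\pi(\tilde h_l)=0$, we may replace $g_l^2$ by $g_l^2-\bar g_l^2$ in \eqref{eq:W}. Together with \eqref{eq:var}, this yields
\[
W\le16\,U_1+672\,U_2\le672\,U(t,v).
\]
Finally $7J^2\le15\log^2(2m)$, and \eqref{eq:scale} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

\begin{proof}
We apply Lemma \ref{lem:two} in two ways and keep the larger bound.

First take $w=w_0u(m)^{1/3}$. Some set of mass at least $u(m)/2$ is missed by $Z_1,\dots,Z_m$ with probability at least $1/3$. Since $c_1w^3\le u(m)/2$ and $\pi$ is nonatomic, that set has a subset $A$ of mass $c_1w^3$. Then $V_m(A)=0$ with probability at least $1/3$, so \eqref{eq:few} holds.

Next take $w=w_0(5m)^{-1/5}$ and any set $A$ of mass $c_1w$. Now $v^2/\varepsilon^2=w^{-4}$ and $\E V_m(A)\le mw/2$. By Markov's inequality, the event in \eqref{eq:few} fails with probability at most $5mw^5/2\le1/2$.
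\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

\begin{proof}
\textbf{Step I:} Error decomposition. Comparison with $\aalpha=0$ in \eqref{eq:rmr} gives $\lambda\|\aalpha^\z\|_q^q\le\phi(0)/\sigma$. Hence
\[
\|\aalpha^\z\|_1^q\le m^{q-1}\|\aalpha^\z\|_q^q\le\phi(0)\sigma^{-3},
\]
so $f_\z\in R\mathcal B$ with $R=\max\{1,\phi(0)\}\sigma^{-3}$. Let
\[
f_0=\frac1m\sum_{i=1}^m\omega(X_i)K(X_i,\cdot).
\]
This function lies in $R\mathcal B$, and it is a candidate in \eqref{eq:rmr} with penalty at most $\sigma^2$. Thus $\R^\sigma_\z(f_\z)\ge\R^\sigma_\z(f_0)-\sigma^2$, and
\begin{equation}\label{eq:dec}
\mathcal E_\rho(f_\z)\le\mathcal E_\rho(f_0)+\sigma^2+2\mathcal S,\qquad\mathcal S=\sup_{f\in R\mathcal B}|\R^\sigma_\z(f)-\R(f)| .
\end{equation}

\textbf{Step II:} Bounding $\mathcal S$. The set $R\mathcal B$ has a uniform $R\sigma^7$-net of size $N=e^{H(\sigma^7)}$. Since $\phi$ is Lipschitz, moving to the nearest point of the net changes $\R^\sigma_\z$ and $\R^\sigma$ by at most $C\sigma^{-2}R\sigma^7\le C\sigma^2$.

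Assumption \ref{as:density} gives
\begin{equation}\label{eq:taylor}
p(y|x)\ge p(f^*(x)|x)-\tfrac12\Lambda\,(y-f^*(x))^2 .
\end{equation}
The positive part of the right side has integral at most one, which forces $p\le\Lambda^{1/3}$. So for each $f$ in the net, the function $\phi((y-f(x))/\sigma)/\phi(0)$ takes values in $[0,1]$ and has $\rho$-mean at most $\sigma\Lambda^{1/3}/\phi(0)$. Apply Proposition \ref{prop:max} to these functions composed with $G$. With Lemma \ref{lem:bias} and \eqref{eq:scale}, we obtain
\[
\E\mathcal S\le C\big(\sigma^2+\sigma^{-1}U(t,\sigma)\big).
\]

\textbf{Step III:} Bounding $\mathcal E_\rho(f_0)$. Both $f_0$ and $f^*$ are bounded by $\kappa$, so \eqref{eq:taylor} gives $\mathcal E_\rho(f_0)\le\Lambda\kappa\int|f_0-f^*|\dif\rho_\X$. For fixed $x$, the value $f_0(x)$ is the empirical mean of a function bounded by $\kappa$ whose expectation is $f^*(x)$. Proposition \ref{prop:max} with $N=1$, Fubini's theorem and \eqref{eq:scale} yield
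\[
\E\,\mathcal E_\rho(f_0)\le C\,U(t,1)\le C\sigma^{-1}U(t,\sigma).
\]
Substituting the last two estimates into \eqref{eq:dec} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
If $\M_m(P)\to0$, then $u(m)\to0$ by Theorem \ref{th:lower}. Conversely, suppose that $u(m)\to0$, and fix $\sigma$. Then $U(t,\sigma)\to0$ as $m\to\infty$ by dominated convergence. Theorem \ref{th:upper} gives $\limsup_m\M_m(P)\le C\sigma^2$, and $\sigma$ is arbitrary.

For (i), the case $b=0$ is trivial because the excess risk is bounded. Let $0<b'<b$, so that $u(t)=O(t^{-b'})$ for all $t>0$. Then
\[
U(t,v)=\begin{cases}O(t^{-b'}), & b'<1/2,\\ O\big(v^{1-1/(2b')}t^{-1/2}+t^{-b'}\big), & 1/2<b'<1.\end{cases}
\]
The first case follows by direct integration. For the second, split the first integral of $U$ at $r=t^{-1/2}v^{-1/(2b')}$. Under Assumption \ref{as:cap}, the parameter in Theorem \ref{th:upper} is $t=m^{1-o(1)}$ for the stated bandwidth.

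If $b\le1/2$, then $\sigma=m^{-b/3}$, and the risk is at most
\[
m^{o(1)}\big(m^{-2b/3}+m^{b/3-b'}\big).
\]
Let $b'\uparrow b$. If $b>1/2$, then $\sigma=m^{-b/(4b+1)}$, and for $1/2<b'<b$ the risk is at most
\[
m^{o(1)}\big(\sigma^2+\sigma^{-1/(2b')}m^{-1/2}+\sigma^{-1}m^{-b'}\big).
\]
As $b'\uparrow b$, the decay exponents of the three terms tend to $\frac{2b}{4b+1}$, $\frac{2b}{4b+1}$ and $\frac{4b^2}{4b+1}$. The last is the largest. This proves (i).

Part (ii) follows from (i) and Theorem \ref{th:lower}. The two sides of (iii) say that $\theta(P)\ge\vartheta$ and $b\ge3\vartheta/2$, respectively. They are equivalent by (ii), because $\theta_*$ is increasing and $\theta_*(3\vartheta/2)=\vartheta$ for $\vartheta\le1/3$.
\end{proof}

\subsection{Proof of Theorem \ref{th:example}}

\begin{proof}
(i) Let $\mu$ be the law of a fresh point, so that $\mu((0,v))=v^{1/b}$. Every visited state is either $Z_1$ or a later fresh point. Hence
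\begin{equation}\label{eq:visits}
\E V_m((0,v))\le v+mv^{1/b}.
\end{equation}
For $v=m^{-b}/3$ this is at most $2/3$, so $u(m)\ge m^{-b}/3$.

For the reverse bound, the density of $\mu$ is nondecreasing, so $\mu(A)\ge\pi(A)^{1/b}$ for every $A$. The successive fresh points are i.i.d.\ with law $\mu$, and the times spent at them are i.i.d.\ with mean $1/b$. By the law of large numbers, for large $m$ at least $bm/2$ jumps occur between times $1$ and $m$ with probability at least $5/6$. The probability of missing $A$ is then at most
\[
\tfrac16+\exp\big(-bm\,\pi(A)^{1/b}/2\big).
\]
This gives $u(m)=O(m^{-b})$, and so $b(P_b)=b$.

By Theorem \ref{th:main}(ii), it remains to show that $\theta(P_b)\le2b/(4b+1)$. Take $w=\frac12w_0m^{-b/(4b+1)}$ and $A=(0,c_1w)$. By \eqref{eq:visits} and Markov's inequality,
\[
\PP\big(V_m(A)>w^{-4}/5\big)\le\tfrac52\big(w^5+mw^{4+1/b}\big)\le\tfrac5{32}.
\]
So \eqref{eq:few} holds, and Lemma \ref{lem:two} gives $\M_m(P_b)\ge cm^{-2b/(4b+1)}$.

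(ii) Fix $k\ge1$ and a set $A$ with $\pi(A)>0$. Let $E_j$ be the event that $Z_1,Z_{1+k},\dots,Z_{1+(j-1)k}$ all avoid $A$. By the definition of strong mixing,
\[
\PP(E_{j+1})\le(1-\pi(A))\,\PP(E_j)+\alpha_{\rm mix}(k).
\]
Iterating up to $j=\lceil m/k\rceil$, we find that $Z_1,\dots,Z_m$ miss $A$ with probability at most $e^{-\pi(A)m/k}+\alpha_{\rm mix}(k)/\pi(A)$. If this is at least $1/3$, then one of the two terms is at least $1/6$. Hence
\[
u(m)\le\max\{2k/m,\ 6\alpha_{\rm mix}(k)\}.
\]
The choice $k=\lceil m^{1/(1+a)}\rceil$ gives $b(P)\ge a/(1+a)$. By Theorem \ref{th:main}(ii), $\theta(P)\ge\theta_*(a/(1+a))$, which is the stated value. By (i) and the mixing estimate of \citet{dmr}, the chain $P_{a/(1+a)}$ belongs to the class and attains this value.
\end{proof}

\section{Conclusions}

For a slowly exploring Markov chain, the learning exponent of modal regression is two thirds of the exponent of the missable mass, and RMR attains it. This gives a necessary and sufficient replacement for the spectral gap assumption at every learning exponent up to $1/3$, including the exponent $1/5$ of \citet{gong}.

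Three questions remain. For $b>1/2$ we have found the exponent of the worst chain, but not that of each chain. For a fixed capacity exponent $s>0$, Theorem \ref{th:upper} still applies, but we do not claim that its dependence on $s$ is sharp. Finally, our lower bounds use irregular realizations, so assumptions that tie the transitions to the geometry of $\X\times\mathbb R$ may permit faster rates.

\end{document}
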